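# Sufficient Matrices: The Largest Handicap and Its Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how large the handicap of a sufficient matrix with small integer entries can be. Csizmadia's matrix has entries $0,\pm1$, and its handicap is known to be $4^{n-4}-1/4$ in order $n\ge4$. We show that this is the maximum among triangular sufficient matrices with such entries, whereas the maximum without triangularity is $((1+o(1))n)^n$. This growth persists after the best diagonal rescaling, which reduces the handicap of Csizmadia's matrix to zero. More generally, for integer entries bounded in absolute value by a fixed odd number $U$, both maxima are $((1+o(1))nU^2)^n$. The upper bound comes from an expression in minors that determines $1+4\widehat\kappa$, where $\widehat\kappa$ is the handicap, up to the sharp factor $\lfloor n^2/4\rfloor$. The lower bound comes from two construction rules for sufficient matrices. These rules also show that, for every fixed $0<\eta<1$, approximating $\log(2+\widehat\kappa)$ within a factor $L^{1-\eta}$ is NP-hard for rational $\mathcal P$-matrices of encoding length $L$.

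**Keywords** Sufficient matrices · $\mathcal P_*(\kappa)$-matrices · Handicap · Linear complementarity problems

## 1 Introduction

The complexity bounds of interior point algorithms for linear complementarity problems with a sufficient matrix $M$ depend on the handicap $\widehat\kappa(M)$, see Kojima et al. [13]. It is therefore important to know how large this parameter can be for simple data.

De Klerk and E.-Nagy [6] showed that it can be exponential in the order of the matrix. Their example is Csizmadia's matrix $C_n$, the lower triangular matrix with $1$ on the diagonal and $-1$ below it. E.-Nagy, Illés, Povh, Varga and Žerovnik [7, Lemma 3.3] found the exact value
$$\widehat\kappa(C_n)=2^{2n-8}-\tfrac14\qquad(n\ge4),$$
and proposed looking for further matrices with small encoding and large handicap. To our knowledge, this is the fastest growth in the literature for matrices with entries $0,\pm1$.

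E.-Nagy and Végh [8] proved that $\widehat\kappa(M)\le2^{O(L)}$ for a rational sufficient matrix of encoding length $L$. For entries $0,\pm1$ this reads $2^{O(n^2)}$. They also introduced the optimized handicap $\widehat\kappa^\star(M)$, the infimum of the handicap over positive diagonal rescalings, and gave an algorithm whose running time depends on this smaller parameter. Csizmadia's matrix is no obstacle to their algorithm, since $\widehat\kappa^\star(C_n)=0$. Their example with large optimized handicap is a $3\times3$ matrix with large entries.

Our main result, Theorem 3.1, determines the growth of both parameters. Let $H(n,U)$ and $H^\star(n,U)$ be the maxima of $\widehat\kappa$ and $\widehat\kappa^\star$ over sufficient integer matrices of order $n$ with entries in $[-U,U]$. We prove that, for every fixed odd $U$,
$$\lim_{n\to\infty}\frac{H(n,U)^{1/n}}{n}=\lim_{n\to\infty}\frac{H^\star(n,U)^{1/n}}{n}=U^2 .$$
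Thus, for entries $0,\pm1$, the base $4$ in the result of [7] can be replaced by $(1-o(1))n$, and this is best possible. We also find the exact maximum for triangular matrices, for every $U$, which contains the formula for $\widehat\kappa(C_n)$ as a special case.

The main result resembles the theorem of Alon and Vũ [1] that the inverse of a $\pm1$ matrix can have entries of size $n^{(1/2+o(1))n}$. Our construction is different, because sufficiency imposes conditions on all principal submatrices simultaneously.

We also consider the computation of the handicap. Whether this is possible in polynomial time for a sufficient matrix was asked in [7]. Ma, Végh and Vladu [15] showed that approximating $1+4\widehat\kappa$ is at least as hard as approximating Max-Cut, even for triangular $\mathcal P$-matrices. This gives hardness for a constant factor. They asked for stronger inapproximability, and whether $\log(2+\widehat\kappa)$ is hard to approximate. Theorem 4.1 shows that, for general rational $\mathcal P$-matrices, approximating this logarithm within $L^{1-\eta}$ is NP-hard.

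Section 2 contains the definitions and the upper bound. Section 3 gives the construction rules, treats triangular matrices, and proves the main theorem. Section 4 deals with testing and approximation, and Section 5 lists the remaining questions.

**Notation** Vectors are bold, $\mathbf e$ is the all-one vector, $\mathbf e_i$ is a unit vector, and $\circ$ is the componentwise product. The norm $\|\cdot\|$ is Euclidean. We put $\mathcal I=\{1,\dots,n\}$ and abbreviate $\mathcal S\cup\{i\}$ to $\mathcal S+i$. The submatrix of $M$ with rows $\mathcal S$ and columns $\mathcal T$ is $M_{\mathcal S\mathcal T}$, and the empty determinant is $1$. An integer vector is *primitive* if the greatest common divisor of its entries is $1$.

## 2 Matrix Classes and the Handicap

A square matrix $A$, not necessarily symmetric, is *positive semidefinite* (PSD) if $\mathbf x^TA\mathbf x\ge0$ for all $\mathbf x$. It is *positive definite* if the inequality is strict for $\mathbf x\neq\mathbf 0$. For a PSD matrix,
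$$\mathbf x^TA\mathbf x=0\quad\Longrightarrow\quad A^T\mathbf x=-A\mathbf x. \tag{1}$$
The classes $\mathcal P$ and $\mathcal P_0$ consist of the matrices with positive and with nonnegative principal minors, respectively. We have $M\in\mathcal P$ if and only if $\mathbf x\circ M\mathbf x\le\mathbf 0$ forces $\mathbf x=\mathbf 0$ [3, Theorem 3.3.4].

**Definition 2.1** ([4]) A matrix $M$ is *column sufficient* if $\mathbf x\circ M\mathbf x\le\mathbf0$ forces $\mathbf x\circ M\mathbf x=\mathbf0$. It is *sufficient* if both $M$ and $M^T$ are column sufficient.

**Definition 2.2** ([8, 13, 19]) Let $\tau(M)$ be the smallest $t\ge1$ such that
$$\sum_{i:\,x_i(M\mathbf x)_i<0}|x_i(M\mathbf x)_i|\ \le\ t\sum_{i:\,x_i(M\mathbf x)_i>0}x_i(M\mathbf x)_i\qquad\text{for all }\mathbf x, \tag{2}$$
with $\tau(M)=\infty$ if there is none. Let $\tau^\star(M)$ be the infimum of $\tau(DM)$ over positive diagonal matrices $D$. The *handicap* and the *optimized handicap* are defined by
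$$\tau(M)=1+4\widehat\kappa(M),\qquad \tau^\star(M)=1+4\widehat\kappa^\star(M).$$

A matrix is sufficient exactly when its handicap is finite [18], and every sufficient matrix belongs to $\mathcal P_0$ [4]. Allowing column scalings does not change $\tau^\star$, since $\tau(DMD)=\tau(M)$. Adding a nonnegative diagonal matrix to $M$ cannot increase $\tau(M)$, since it decreases none of the products $x_i(M\mathbf x)_i$.

### 2.1 Bounding the Handicap by Minors

Let $M\in\mathcal P_0$ and write $\pi(\mathcal S)=\det M_{\mathcal S\mathcal S}$. For $i\ne j$ and $\mathcal S\subseteq\mathcal I\setminus\{i,j\}$, put
$$\beta_{ij}(\mathcal S)=|\det M_{\mathcal S+i,\mathcal S+j}|,\qquad
\gamma_{ij}(\mathcal S)=\sqrt{\pi(\mathcal S)\pi(\mathcal S+i+j)}+\sqrt{\pi(\mathcal S+i)\pi(\mathcal S+j)}.$$
Let $\mu(M)$ be the smallest $\mu\ge1$ such that $\beta_{ij}(\mathcal S)\le\mu\,\gamma_{ij}(\mathcal S)$ for all $i,j,\mathcal S$, with $\mu(M)=\infty$ if there is none.

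For $n=2$, the next theorem is Väliaho's formula for the handicap [19]. E.-Nagy and Végh [8, Lemma 3.3] obtained a related reduction to pairs of basic solutions, with a loss of $(n+1)^2$. Our proof uses the entries of $(M+D)^{-1}$. Ma, Végh and Vladu [15, Theorem 1.1] characterize the handicap by the spectral norms of scaled versions of these matrices.

**Theorem 2.1** *If $M\in\mathcal P_0$ has order $n\ge2$, then*
$$\mu(M)^2\le\tau(M)\le\lfloor n^2/4\rfloor\,\mu(M)^2 .$$
*For every $n\geq 2$, each inequality is attained by some $\mathcal P$-matrix.*

*Proof* Let $D=\operatorname{diag}(\mathbf d)$ with $\mathbf d>\mathbf 0$, and fix $i\ne j$. For $\mathcal S\subseteq\mathcal I\setminus\{i,j\}$, set
$$\omega_{\mathcal S}=\prod_{k\notin\mathcal S+i+j}d_k,\qquad
\psi_{\mathcal S}=\pi(\mathcal S)d_id_j+\pi(\mathcal S+i)d_j+\pi(\mathcal S+j)d_i+\pi(\mathcal S+i+j).$$
Expansion in the entries of $D$ gives
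$$\det(M+D)=\sum_{\mathcal S}\omega_{\mathcal S}\psi_{\mathcal S}>0,\qquad
\operatorname{adj}(M+D)_{ij}=\sum_{\mathcal S}\pm\,\omega_{\mathcal S}\beta_{ij}(\mathcal S), \tag{3}$$
with signs independent of $D$. The numbers $d_id_j$ and $d_i/d_j$ can be chosen independently, so the inequality of arithmetic and geometric means yields
$$\inf_{d_i,d_j>0}\frac{\psi_{\mathcal S}}{2\sqrt{d_id_j}}=\gamma_{ij}(\mathcal S). \tag{4}$$

We claim that, for $t>0$, the inequalities $\beta_{ij}(\mathcal S)\le t\gamma_{ij}(\mathcal S)$ hold for all $\mathcal S$ if and only if
$$2\sqrt{d_id_j}\,\big|\big((M+D)^{-1}\big)_{ij}\big|\le t\qquad\text{for all }\mathbf d>\mathbf 0. \tag{5}$$
The forward implication follows by comparing the sums in (3) term by term. For the converse, fix $\mathcal S_0$, $d_i$ and $d_j$. Take $d_k=\varepsilon$ for $k\in\mathcal S_0$ and $d_k=1/\varepsilon$ for $k\notin\mathcal S_0+i+j$. Then $\omega_{\mathcal S}/\omega_{\mathcal S_0}=\varepsilon^{|\mathcal S\triangle\mathcal S_0|}$. Letting $\varepsilon\to0$ in (3) and (5) gives $2\sqrt{d_id_j}\,\beta_{ij}(\mathcal S_0)\le t\psi_{\mathcal S_0}$, and (4) proves the claim.

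For the lower bound, assume $\tau(M)<\infty$ and take $\mathbf x=(M+D)^{-1}\mathbf e_j$. Then
$$x_j(M\mathbf x)_j=x_j-d_jx_j^2\le\frac1{4d_j},\qquad x_k(M\mathbf x)_k=-d_kx_k^2\quad(k\ne j).$$
By (2), $d_ix_i^2\le\tau(M)/(4d_j)$. This is (5) with $t=\sqrt{\tau(M)}$, so $\mu(M)^2\le\tau(M)$.

For the upper bound, assume $\mu=\mu(M)<\infty$. Let $\varepsilon>0$ and $\mathbf y=(M+\varepsilon I)\mathbf x$, and suppose first that all products $x_ky_k$ are nonzero. Let $\mathcal I_+$ and $\mathcal I_-$ index the positive and the negative products, and put $d_k=|y_k/x_k|$. The $k$th entry of $(M+\varepsilon I+D)\mathbf x$ is $2y_k$ on $\mathcal I_+$ and $0$ on $\mathcal I_-$. With $R=(M+\varepsilon I+D)^{-1}$, we obtain for $i\in\mathcal I_-$
$$\sqrt{|x_iy_i|}=\sqrt{d_i}\,|x_i|\le\sum_{j\in\mathcal I_+}2\sqrt{d_id_j}\,|R_{ij}|\sqrt{x_jy_j}\le\mu\sum_{j\in\mathcal I_+}\sqrt{x_jy_j}.$$
The last step uses (5) for $D+\varepsilon I$. By the Cauchy–Schwarz inequality,
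$$\sum_{i\in\mathcal I_-}|x_iy_i|\le|\mathcal I_-|\,|\mathcal I_+|\,\mu^2\sum_{j\in\mathcal I_+}x_jy_j\le\lfloor n^2/4\rfloor\mu^2\sum_{j\in\mathcal I_+}x_jy_j .$$
The vectors $\mathbf x$ considered are dense, because $M+\varepsilon I$ has no zero row. Both sides of (2) are continuous in $\mathbf x$ and in the matrix. The inequality therefore extends to all $\mathbf x$, and then to $\varepsilon=0$.

The identity matrix attains the lower bound. For the upper bound, take
$$M=\begin{pmatrix}I&O\\-2\mathbf e\mathbf e^T&I\end{pmatrix}$$
with diagonal blocks of orders $k=\lfloor n/2\rfloor$ and $n-k$. All principal minors are $1$, and the inverse of each principal submatrix has off-diagonal entries in $\{0,2\}$. Hence $\gamma_{ij}(\mathcal S)=2$, $\beta_{ij}(\mathcal S)\le2$ and $\mu(M)=1$. The vector $(\mathbf e;k\mathbf e)$ shows that $\tau(M)\ge k(n-k)$. □

**Corollary 2.1** *If $M$ is a sufficient integer matrix of order $n\ge2$ with entries in $[-U,U]$, where $U\ge1$, then*
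$$\tau(M)\le\lfloor n^2/4\rfloor\big((n-1)U^2\big)^{n-1}.$$

*Proof* By Theorem 2.1, $\mu(M)$ is finite, so $\gamma_{ij}(\mathcal S)=0$ implies $\beta_{ij}(\mathcal S)=0$. Every nonzero $\gamma_{ij}(\mathcal S)$ is at least $1$. Hadamard's inequality gives $\beta_{ij}(\mathcal S)^2\le((n-1)U^2)^{n-1}$, so the same bound holds for $\mu(M)^2$. □

## 3 Construction of Sufficient Matrices with Large Handicap

We begin with two construction rules, which complement those collected in [7, Sect. 3]. The first turns a PSD matrix into a matrix whose optimized handicap can be large.

**(Bordering)** For $A\in\mathbb R^{r\times r}$, let $B(A)$ be the matrix of order $r+6$ that maps $(\mathbf x;\mathbf a;\mathbf b)\in\mathbb R^r\times\mathbb R^3\times\mathbb R^3$ to
$$\big(A\mathbf x+(a_3+b_3)\mathbf e_1;\ \ a_1-x_1,\ a_2-a_1,\ a_3-a_2;\ \ b_1-x_1,\ b_2-b_1,\ b_3-b_2\big).$$
All entries outside the block $A$ are $0$ or $\pm1$.

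**Lemma 3.1** *Let $A$ be PSD.*

1. *If $\mathbf x\circ A\mathbf x=\mathbf0$ implies $x_1=0$, then $B(A)$ is sufficient.*
2. *If $A$ is positive definite, then $B(A)\in\mathcal P$.*
3. *If $\mathbf x\circ(A\mathbf x-\mathbf e_1)=\mathbf0$, then $\tau^\star(B(A))\ge x_1^2/4$.*

*Proof* Suppose that $\mathbf z=(\mathbf x;\mathbf a;\mathbf b)$ satisfies $\mathbf z\circ B(A)\mathbf z\le\mathbf0$. An inequality $t(t-t')\le0$ means that $t=\theta t'$ for some $\theta\in[0,1]$. Hence every $a_k$ and $b_k$ is a nonnegative multiple of $x_1$. The first $r$ products are nonpositive, and their sum is
$$\mathbf x^TA\mathbf x+x_1(a_3+b_3),$$
in which both terms are nonnegative. So both terms and all $r$ products vanish, and therefore $\mathbf x\circ A\mathbf x=\mathbf0$.

If $A$ is positive definite, this gives $\mathbf z=\mathbf 0$, proving part 2. Under the hypothesis of part 1 it gives $x_1=0$ and $\mathbf a=\mathbf b=\mathbf0$, so $B(A)$ is column sufficient. By (1), $A^T$ satisfies the same hypothesis. The signed permutation $a_k\mapsto-a_{4-k}$, $b_k\mapsto-b_{4-k}$ conjugates $B(A)^T$ to $B(A^T)$. Thus $B(A)^T$ is column sufficient too.

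For part 3, take $\mathbf a=(0,-1,-1)$ and $\mathbf b=(x_1,x_1/2,0)$. The product at $a_2$ is $1$, the product at $b_2$ is $-x_1^2/4$, and all other products vanish. Let $D$ be a positive diagonal matrix with entries $d$ and $d'$ at these two positions. Then $\tau(DB(A))\ge(d'/d)\,x_1^2/4$. Exchanging $\mathbf a$ and $\mathbf b$ gives the same bound with $d/d'$. One of these two ratios is at least $1$. □

The second rule lets us enforce the hypothesis of part 1 through linear equations, at the cost of two indices per equation.

**(Embedding equations)** Let $G\in\mathbb R^{m\times m}$ be skew-symmetric, and let $F\in\mathbb R^{s\times m}$, $s\ge1$, have rows $\mathbf f_1^T,\dots,\mathbf f_s^T$. Let $A(G,F)$ map $\mathbf x=(\mathbf y;\mathbf w)\in\mathbb R^{2s+2}\times\mathbb R^m$ to $(\mathbf y';\mathbf w')$, where
$$\begin{aligned}
y'_1&=y_1-w_1,\\
y'_{2k}&=y_{2k}-y_{2k-1}+\mathbf f_k^T\mathbf w&&(1\le k\le s),\\
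y'_{2k+1}&=y_{2k+1}-y_{2k}-\mathbf f_k^T\mathbf w&&(1\le k\le s),\\
y'_{2s+2}&=y_{2s+2}-y_{2s+1}-y_1+w_1,\\
\mathbf w'&=G\mathbf w+(y_1-y_{2s+2})\mathbf e_1+\sum_{k=1}^s(y_{2k+1}-y_{2k})\mathbf f_k .
\end{aligned} \tag{6}$$
Up to sign, each entry of $A(G,F)$ is $0$, $1$, or an entry of $G$ or $F$.

**Lemma 3.2** *The matrix $A=A(G,F)$ is PSD and has the following properties.*

1. *The solutions of $\mathbf x\circ A\mathbf x=\mathbf0$, $x_1=1$ are exactly the vectors $(\mathbf e;\mathbf w)$ with*
$$w_1=1,\qquad F\mathbf w=\mathbf0,\qquad\mathbf w\circ G\mathbf w=\mathbf0. \tag{7}$$
*In particular, if (7) has no solution, then $B(A)$ is sufficient.*
2. *If $(G+F^TF)\mathbf w=\mathbf e_1$, then $\tau^\star(B(A))\ge(1+w_1)^2/4$.*

*Proof* The terms that contain both $\mathbf y$ and $\mathbf w$ cancel in the quadratic form, and
$$2\,\mathbf x^TA\mathbf x=(y_1-y_{2s+2})^2+\sum_{i=2}^{2s+2}(y_i-y_{i-1})^2 .$$
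So $A$ is PSD, and the conditions $\mathbf x\circ A\mathbf x=\mathbf0$, $x_1=1$ force $\mathbf y=\mathbf e$. For $\mathbf y=\mathbf e$ we have $\mathbf w'=G\mathbf w$, while $\mathbf y\circ\mathbf y'=\mathbf0$ is equivalent to $w_1=1$ and $F\mathbf w=\mathbf0$. Together with Lemma 3.1(1), this proves part 1.

For part 2, put
$$y_1=y_3=\dots=y_{2s+1}=1+w_1,\qquad y_{2k}=y_1-\mathbf f_k^T\mathbf w\quad(1\le k\le s),\qquad y_{2s+2}=y_1+1 .$$
Substitution in (6) gives $\mathbf y'=\mathbf e_1$ and $\mathbf w'=(G+F^TF)\mathbf w-\mathbf e_1=\mathbf0$. Thus $A\mathbf x=\mathbf e_1$, and Lemma 3.1(3) applies. □

### 3.1 Triangular Matrices

Before applying these rules, we show that Csizmadia's matrix cannot be improved within the triangular class. The case $U=1$ of the next result recovers the value found in [7, Lemma 3.3]. The upper bound uses a diagonal scaling to a PSD matrix, a device that appears in [6].

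**Proposition 3.1** *Let $n\ge3$ and $U\ge1$ be integers, and put $\Gamma=U(1+U)^{n-2}/2$. The maximum of $\tau$ over lower triangular sufficient integer matrices of order $n$ with entries in $[-U,U]$ is $\Gamma^2$. It is attained by the matrix $C$ with $1$ on the diagonal and $-U$ below it.*

*Proof* Let $x_1=1$, $x_n=\Gamma$ and $x_i=U(1+U)^{i-2}$ for $1<i<n$. Then $C\mathbf x=\mathbf e_1-\Gamma\mathbf e_n$, so $\tau(C)\ge\Gamma^2$.

Put $d_i=\Gamma x_{n+1-i}/x_i$ and $D=\operatorname{diag}(\mathbf d)$. We have $d_1=\Gamma^2$, $d_n=1$ and $d_i=\Gamma(1+U)^{n+1-2i}$ otherwise. Since $\Gamma\ge(1+U)^{n-3}$, all $d_i$ lie in $[1,\Gamma^2]$. Reversing the indices transforms $C$ into $C^T$, so
$$C^TD\mathbf x=\Gamma\mathbf e_n-\Gamma^2\mathbf e_1=-DC\mathbf x .$$
Thus the symmetric matrix $Z=DC+C^TD$ satisfies $Z\mathbf x=\mathbf 0$. Its off-diagonal entries are nonpositive, and hence, for every $\mathbf z$,
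$$\mathbf z^TZ\mathbf z=\sum_{i<j}(-Z_{ij})x_ix_j\Big(\frac{z_i}{x_i}-\frac{z_j}{x_j}\Big)^2\ge0 .$$

Now let $M$ be any matrix in the stated class, which includes the $\mathcal P$-matrix $C$. If $M_{ii}=0$, then row $i$ and column $i$ vanish [7, Corollary 3.1]. In checking (2) for a vector $\mathbf z$, we may therefore assume $z_i=0$ at these indices. All other diagonal entries are at least $1$, so
$$\sum_id_iz_i(M\mathbf z)_i\ge|\mathbf z|^TDC|\mathbf z|\ge0 ,$$
where $|\mathbf z|$ is taken componentwise. As $1\le d_i\le\Gamma^2$, this gives (2) with $t=\Gamma^2$. □

### 3.2 A Modified Paley Matrix

We will apply Lemma 3.2 to a system (7) that is unsolvable for reasons of parity but is very close to being solvable. The parity argument is known from the theory of tournament games [9, 14].

**Lemma 3.3** *Let $K$ be a skew-symmetric integer matrix with odd off-diagonal entries. Every nonzero real solution of $\mathbf z\circ K\mathbf z=\mathbf0$ is a multiple of an integer vector whose nonzero entries are odd. If $K$ has odd order, its kernel is spanned by a primitive vector with all entries odd.*

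*Proof* Let $\mathbf v$ be a primitive vector in the kernel of a principal submatrix $K_{\mathcal S\mathcal S}$. Modulo $2$, the equations read $v_i\equiv\sum_{j\in\mathcal S}v_j$ for $i\in\mathcal S$. So all entries have the same parity, and they are odd by primitivity. In particular, no nonzero rational kernel vector has a zero entry, and the kernel has dimension at most one.

For the first assertion, let $\mathcal S$ be the support of $\mathbf z$. For the second, recall that a skew-symmetric matrix of odd order is singular. □

We need such a matrix whose primitive kernel vector is large, and we obtain it by modifying Paley's matrix of quadratic characters. The standard facts about Gauss sums and cyclotomic integers used below can be found in [11]. For the rest of this section, vectors of length $p$ are indexed by $0,\dots,p-1$.

**Lemma 3.4** *Let $U\ge 1$ be odd, and let $p\ge67$ be a prime with $p\equiv3\pmod4$. There is a skew-symmetric matrix $K$ of order $p$, with odd off-diagonal entries in $[-U,U]$, whose primitive kernel vector $\mathbf v$ satisfies*
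$$v_0^4\ge\exp(-40)\,p^{-4}(pU^2)^{p-1}.$$

*Proof* Let $\chi$ be the Legendre symbol modulo $p$. On residues modulo $p$, define
$$\varphi(\pm1)=\pm(U-2),\qquad \varphi(t)=U\chi(t)\quad(t\neq\pm1).$$
Since $\chi(-1)=-1$, the circulant matrix $W=(\varphi(i-j))_{i,j}$ is skew-symmetric. Its column sums vanish, and its off-diagonal entries are odd and lie in $[-U,U]$. Let $W'$ be its principal submatrix on $\{1,\dots,p-1\}$, and put
$$\mathbf h=W'\mathbf e_1+\mathbf e_1,\qquad K=\begin{pmatrix}0&-\mathbf h^T\\\mathbf h&W'\end{pmatrix}.$$
This matrix has the required entries.

Write its primitive kernel vector as $\mathbf v=(v_0;\mathbf v')$. Then $W'(\mathbf v'+v_0\mathbf e_1)=-v_0\mathbf e_1$. Since the column sums of $W$ vanish, the integer vector $\mathbf z=(0;\mathbf v'+v_0\mathbf e_1)$ satisfies
$$W\mathbf z=v_0(\mathbf e_0-\mathbf e_1). \tag{8}$$
Let $\zeta$ be a primitive $p$th root of unity. The Gauss sum $g=\sum_t\chi(t)\zeta^t$ satisfies $g^2=-p$. Set
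$$\alpha=\sum_t\varphi(t)\zeta^t=Ug-2(\zeta-\zeta^{-1}),\qquad\mathcal R=\mathbb Z[\zeta]/(\alpha).$$

We first bound the size of $\mathcal R$ from below. The conjugates of $\alpha$ are $U\chi(a)g\,(1-\varepsilon_a)$ for $1\le a\le p-1$, where
$$\varepsilon_a=\frac{2\chi(a)(\zeta^a-\zeta^{-a})}{Ug}.$$
The numbers $\varepsilon_a$ are real and satisfy
$$|\varepsilon_a|\le\frac4{\sqrt p}<\frac12,\qquad\sum_a\varepsilon_a=\frac4U,\qquad\sum_a\varepsilon_a^2\le16 .$$
In particular $\alpha\ne0$, so $|\mathcal R|$ is the absolute value of the product of these conjugates. Using $\ln(1-\varepsilon)\ge-\varepsilon-\varepsilon^2$ for $|\varepsilon|\le1/2$, we get
$$|\mathcal R|\ge\exp(-20)\,(U\sqrt p)^{p-1}. \tag{9}$$

Next, let $c$ be the characteristic of $\mathcal R$, and let $\mathcal R_0\cong\mathbb Z/c\mathbb Z$ be the subring generated by $1$. We show that $|\mathcal R|\le c^2$. Modulo $2$ we have $\alpha\equiv\sum_{t\ne0}\zeta^t=-1$, so $2$ is a unit of $\mathcal R$. Hence $c$ is odd and $1/2\in\mathcal R_0$.

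In $\mathcal R$ we have $4(\zeta-\zeta^{-1})^2=-pU^2$, and therefore $\zeta^2+\zeta^{-2}\in\mathcal R_0$. The elements $t_k=\zeta^{2k}+\zeta^{-2k}$ satisfy $t_{k+1}=t_1t_k-t_{k-1}$, so all of them lie in $\mathcal R_0$. Taking $k=(p+1)/2$ gives $\zeta+\zeta^{-1}\in\mathcal R_0$. Thus $\zeta$ satisfies a monic quadratic equation over $\mathcal R_0$. It follows that $\mathcal R=\mathcal R_0+\mathcal R_0\zeta$, and so $|\mathcal R|\le c^2$.

Finally, multiplying row $i$ of (8) by $\zeta^i$ and summing gives
$$\alpha\sum_jz_j\zeta^j=v_0(1-\zeta).$$
Since $1-\zeta$ divides $p$ in $\mathbb Z[\zeta]$, we have $pv_0=0$ in $\mathcal R$. By Lemma 3.3, $v_0\ne0$. Hence $p|v_0|\ge c\ge|\mathcal R|^{1/2}$, and (9) completes the proof. □

**Lemma 3.5** *For $K$ and $\mathbf v$ as in Lemma 3.4, there is an integer vector $\mathbf q$ with*
$$\mathbf q^T\mathbf v=1,\qquad\mathbf q\equiv\mathbf e_0\pmod2,\qquad\|\mathbf q\|_\infty\le2pU .$$

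*Proof* As $\mathbf v$ is primitive and $v_0$ is odd, some integer vector $\mathbf r$ satisfies $\mathbf r^T\mathbf v=(1-v_0)/2$. The range of $K$ is $\mathbf v^\perp$, so
$$\mathbf r=\frac{1-v_0}{2\|\mathbf v\|^2}\,\mathbf v+K\mathbf t$$
for a real vector $\mathbf t$. Subtracting an integer combination of the columns of $K$ from $\mathbf r$ does not change $\mathbf r^T\mathbf v$. We may therefore assume $\|\mathbf t\|_\infty\le1/2$. Then $\|\mathbf r\|_\infty\le1+(p-1)U/2$, and $\mathbf q=2\mathbf r+\mathbf e_0$ has the stated properties. □

### 3.3 The Largest Handicap

The equation $\mathbf q^T\mathbf z=0$ has coefficients that are too large to embed directly. A Csizmadia matrix of logarithmic order lets us split it into equations with coefficients $0,\pm1$.

**Theorem 3.1** *Let $U\ge1$ be odd, let $p\ge67$ be a prime with $p\equiv3\pmod4$, and let*
$$n\ge p+3\lceil\log_2(pU)\rceil+13 .$$
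*Then*
$$\exp(-40)\,p^{-4}(pU^2)^{p-1}\le1+4H^\star(n,U)\le1+4H(n,U)\le\lfloor n^2/4\rfloor\big((n-1)U^2\big)^{n-1}. \tag{10}$$
*Consequently, for fixed odd $U$ and $n\to\infty$, both $H(n,U)$ and $H^\star(n,U)$ are of the form*
$$(nU^2)^n\exp\big(O(n/\ln n)\big)=\big((1+o(1))\,nU^2\big)^n .$$
*Along an infinite sequence of orders $n$, the term $O(n/\ln n)$ can be replaced by $O(\ln^2n)$.*

*Proof* The last inequality in (10) is Corollary 2.1, and the middle one holds by definition. To prove the first, take $K$, $\mathbf v$ and $\mathbf q$ from Lemmas 3.4 and 3.5. Put
$$s=\lceil\log_2(pU)\rceil+2,\qquad\mathbf u=(1,1,2,4,\dots,2^{s-2})^T\in\mathbb R^s .$$
Every integer between $0$ and $2^{s-1}$ is the sum of a subset of the entries of $\mathbf u$, and $2^{s-1}\ge2pU$. Hence there is a matrix $E\in\{0,\pm1\}^{s\times p}$ with $E^T\mathbf u=\mathbf q$.

Let $T$ be the $s\times(s-1)$ matrix whose transpose consists of the last $s-1$ rows of $C_s$. Since $C_s$ is nonsingular and $C_s\mathbf u=\mathbf e_1$, the range of $T$ is $\mathbf u^\perp$. Define
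$$G=\begin{pmatrix}K&O\\O&O\end{pmatrix},\qquad F=\begin{pmatrix}E&T\end{pmatrix},\qquad M=B(A(G,F)),$$
where $G$ has order $p+s-1$. Then $M$ is an integer matrix with entries in $[-U,U]$, and its order is
$$(p+s-1)+(2s+2)+6=p+3\lceil\log_2(pU)\rceil+13 .$$
We write $\mathbf w=(\mathbf z;\mathbf t)\in\mathbb R^p\times\mathbb R^{s-1}$, so that $w_1=z_0$.

We first show that $M$ is sufficient. Suppose that $\mathbf w$ solves (7). Then
$$z_0=1,\qquad\mathbf z\circ K\mathbf z=\mathbf0,\qquad\mathbf q^T\mathbf z=\mathbf u^TF\mathbf w=0 .$$
By Lemma 3.3, $\mathbf z$ is a nonzero multiple of an integer vector $\bar{\mathbf z}$ with $\bar z_0$ odd. But $\mathbf q^T\bar{\mathbf z}\equiv\bar z_0\equiv1\pmod2$, a contradiction. So $M$ is sufficient by Lemma 3.2(1).

We now bound its optimized handicap. The vector $\mathbf e_0-v_0\mathbf q$ is orthogonal to $\mathbf v$, so there is a vector $\mathbf z$ with
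$$K\mathbf z+v_0\mathbf q=\mathbf e_0. \tag{11}$$
Since $K\mathbf v=\mathbf0$ and $\mathbf q^T\mathbf v=1$, we can add a multiple of $\mathbf v$ to $\mathbf z$ to arrange that $\mathbf q^T\mathbf z=v_0\|\mathbf u\|^2$. Then $v_0\mathbf u-E\mathbf z$ is orthogonal to $\mathbf u$, so it equals $T\mathbf t$ for some $\mathbf t$. For $\mathbf w=(\mathbf z;\mathbf t)$ we obtain $F\mathbf w=v_0\mathbf u$, and thus
$$(G+F^TF)\mathbf w=(K\mathbf z+v_0\mathbf q;\ \mathbf0)=(\mathbf e_0;\mathbf0),$$
which is the first unit vector. Multiplying (11) by $\mathbf z^T$ gives
$$w_1=z_0=v_0\,\mathbf q^T\mathbf z=v_0^2\|\mathbf u\|^2\ge2v_0^2 .$$
By Lemma 3.2(2), $\tau^\star(M)\ge v_0^4$. For larger $n$, we add an identity block to $M$. This preserves sufficiency and does not decrease $\tau^\star$. Lemma 3.4 now gives (10).

It remains to derive the asymptotic statements. The number of primes $p\le x$ with $p\equiv3\pmod4$ is $\frac12\operatorname{li}(x)+O(x\exp(-c_0\sqrt{\ln x}))$ for some constant $c_0>0$ [5]. Hence, for large $n$, there is such a prime with
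$$n-\frac{2n}{\ln^2n}\le p\le n-\frac n{\ln^2n}.$$
For fixed $U$ and large $n$, this prime satisfies the hypotheses of the theorem. The logarithms of both outer terms of (10) are then $n\ln(nU^2)+O(n/\ln n)$. If instead $n=p+3\lceil\log_2(pU)\rceil+13$, then $n-p=O(\ln n)$ and the error is $O(\ln^2n)$. □

## 4 Testing Sufficiency and Approximating the Handicap

Theorem 4.1 of [7] characterizes column sufficiency through $3^n$ linear feasibility problems. Since sufficiency is equivalent to a finite handicap, our Theorem 2.1 immediately gives a test that uses only determinants.

**Corollary 4.1** *A matrix $M$ of order $n\ge2$ is sufficient if and only if $M\in\mathcal P_0$ and $\beta_{ij}(\mathcal S)=0$ whenever $\gamma_{ij}(\mathcal S)=0$. If $M$ is sufficient, the $2^n+n(n-1)2^{n-2}$ determinants in this test also determine $1+4\widehat\kappa(M)$ within a factor $\lfloor n^2/4\rfloor$.*

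The first statement is a determinantal form of the characterization of Cottle and Guu [2], and Väliaho's test [17] already needs only $2^n\operatorname{poly}(n)$ operations. The additional information here is the estimate of the handicap.

We now show that even a very rough estimate is hard to obtain in polynomial time. *Approximating $f$ within a factor $\rho$* means returning a number in $[f,\rho f]$. The idea of perturbing a degeneracy that is hard to detect follows the hardness results of Khachiyan [12] and Tunçel [16] for other condition measures.

**Theorem 4.1** *Fix $0<\eta<1$. For rational matrices $M$ of encoding length $L$ that are promised to be $\mathcal P$-matrices, it is NP-hard to approximate*

1. *$\log_2(2+\widehat\kappa(M))$ within a factor $L^{1-\eta}$;*
2. *$2+\widehat\kappa(M)$ within a factor $2^{L^{1-\eta}}$.*

*Both statements also hold for $\widehat\kappa^\star$.*

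*Proof* We reduce from the NP-complete problem Partition [10]. Given positive integers $c_1,\dots,c_k$, it asks whether $\sum_i\pm c_i=0$ for some choice of signs. Let $N$ be the length of the instance, which we may assume to be large.

For $\mathbf w=(w_1;\mathbf z;\mathbf z')\in\mathbb R^{1+2k}$, define
$$G\mathbf w=(0;\mathbf z';-\mathbf z),\qquad F\mathbf w=\big(\mathbf z+\mathbf z'-w_1\mathbf e;\ \mathbf c^T(\mathbf z-\mathbf z')\big).$$
System (7) says that $w_1=1$, that each pair $(z_i,z_i')$ is $(1,0)$ or $(0,1)$, and that $\mathbf c^T(\mathbf z-\mathbf z')=0$. So it is solvable exactly when the instance has a partition.

Fix an integer $t\ge5/\eta$, and put
$$A=A(G,F),\qquad\varepsilon=2^{-N^t},\qquad M=B(A+\varepsilon I).$$
By Lemma 3.1(2), $M\in\mathcal P$. Its order is $n=4k+11$, it can be constructed in polynomial time, and $L\le N^{t+2}$. In particular, $L^{1-\eta}<N^{t-3}$.

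Suppose that there is no partition. By Lemma 3.2(1), $B(A)$ is a sufficient integer matrix, and its entries are at most $2^N$ in absolute value. Corollary 2.1 gives $\tau(B(A))\le2^{O(N^2)}$. Since $M-B(A)$ is a nonnegative diagonal matrix,
$$\log_2(2+\widehat\kappa^\star(M))\le\log_2(2+\widehat\kappa(M))\le N^3. \tag{12}$$

Suppose now that there is a partition. By Lemma 3.2(1), some vector $\bar{\mathbf x}$ with entries in $\{0,1\}$ satisfies $\bar x_1=1$ and $\bar{\mathbf x}\circ A\bar{\mathbf x}=\mathbf0$. Let $\mathcal S$ be its support. Then $A_{\mathcal S\mathcal S}\bar{\mathbf x}_{\mathcal S}=\mathbf0$, and (1) gives $A_{\mathcal S\mathcal S}^T\bar{\mathbf x}_{\mathcal S}=\mathbf0$.

Let $\mathbf x$ vanish outside $\mathcal S$ and satisfy $(A_{\mathcal S\mathcal S}+\varepsilon I)\mathbf x_{\mathcal S}=\mathbf e_1$. Multiplying this equation by $\bar{\mathbf x}_{\mathcal S}^T$ gives $\varepsilon\,\bar{\mathbf x}^T\mathbf x=1$. Hence
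$$x_1=\mathbf x^T(A+\varepsilon I)\mathbf x\ge\varepsilon\|\mathbf x\|^2\ge\frac1{\varepsilon\|\bar{\mathbf x}\|^2}\ge\frac1{\varepsilon n}.$$
Since $\mathbf x\circ((A+\varepsilon I)\mathbf x-\mathbf e_1)=\mathbf0$, Lemma 3.1(3) yields $\tau^\star(M)\ge1/(2\varepsilon n)^2$. For large $N$, therefore,
$$\log_2(2+\widehat\kappa(M))\ge\log_2(2+\widehat\kappa^\star(M))\ge N^t. \tag{13}$$

Both $N^3L^{1-\eta}$ and $N^3+L^{1-\eta}$ are smaller than $N^t$. So each of the approximations in the statement distinguishes (12) from (13). □

The exponent $1-\eta$ is essentially optimal. Indeed, $1\le\log_2(2+\widehat\kappa(M))\le O(L)$ by [8], so approximation of the logarithm within a factor $O(L)$ is trivial. Unlike the reduction in [15], ours does not produce triangular matrices.

## 5 Conclusion

Among sufficient matrices with entries $0,\pm1$, Csizmadia's matrix has the largest handicap in the triangular class, but the overall maximum is $((1+o(1))n)^n$. Diagonal rescaling does not reduce this worst-case growth. The constructions behind this result also show that the logarithm of the handicap is NP-hard to approximate.

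Two questions remain. First, the parity argument requires $U$ to be odd. For fixed even $U$, our results only place $H(n,U)^{1/n}/n$ between $(U-1)^2-o(1)$ and $U^2+o(1)$. Second, the matrices of Theorem 3.1 have some zero diagonal entries. We do not know whether $\mathcal P$-matrices with entries $0,\pm1$ attain the same growth.
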